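\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\poly}{\mathsf{poly}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\title{A note on cancellation in sums of\\ stabilizer states and stabilizer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

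\begin{document}
\maketitle

\begin{abstract}
We ask how much cancellation can occur in a given stabilizer decomposition. When a unit vector is expanded in $k$ linearly independent qubit stabilizer states, we show that the largest possible $\ell_1$ norm of the coefficients is $k^{(1/4+o(1))k}$. The previous upper bound was $k^{(1+o(1))k}$. Using the fewest possible terms does not prevent this growth: there are states of stabilizer rank $k$ and stabilizer extent at most $2$ all of whose exact $k$-term decompositions have $\ell_1$ norm at least $k^{(1/8-o(1))k}$. We then let the $k$ terms be vectors from given stabilizer codes of arbitrary dimension. The unavoidable cancellation is still bounded independently of the number of qubits, but its worst case is triply exponential in $k$. Equivalently, the smallest nonzero eigenvalue of a sum of $k$ stabilizer code projectors is $2^{-2^{2^{\Theta(k)}}}$ in the worst case.
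\end{abstract}

\section{Introduction}\label{sec:intro}
Recent tomography protocols for states of low stabilizer rank rest on a bound on cancellation. Suppose that a unit vector on $n$ qubits is written as
\begin{equation}\label{eq:decomp}
\ket{\psi}=\sum_{i=1}^k c_i\ket{\phi_i},
\end{equation}
where the $\ket{\phi_i}$ are linearly independent stabilizer states. Since they need not be orthogonal, the coefficients may be large. Mehraban and Tahmasbi~\cite{MT} showed by compactness that they are bounded by a function of $k$ alone, and Kalra and Sinha~\cite{KS} proved $\sum_i|c_i|\le\sqrt e\,(2k)^{k+1/2}$. Dutt~\cite{Dutt} then bounded the stabilizer extent $\xi(\psi)$, the least coefficient $\ell_1$ norm of \emph{any} stabilizer decomposition~\cite{BBC}, by $2^{O(k)}$. Simultaneously, Sinha and Lovitz~\cite{SL} obtained $2^{O(\sqrt{k\log k})}$. These bounds yield tomography protocols through~\cite{AD,ADGG}.

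Both of the last two proofs discard Eq.~\eqref{eq:decomp} and build a new decomposition, which may have many more terms. This raises the question of whether they have to: how large can the coefficients of the original decomposition be? We determine the answer, including the constant in the exponent.

\begin{theorem}\label{thm:states}
If $\ket{\psi}=\sum_{i=1}^k c_i\ket{\phi_i}$ is a unit vector and the $\ket{\phi_i}$ are linearly independent stabilizer states, then
\[
\sum_{i=1}^k|c_i|\le\sqrt{ek}\;k^{k/4}.
\]
For every sufficiently large $k$, there is such a decomposition on $O(\log k)$ qubits in which some coefficient has modulus at least $k^{(1/4-o(1))k}$.
\end{theorem}

This is a stabilizer counterpart of the theorem of Alon and Vu~\cite{AV} on ill-conditioned $\pm1$ matrices. One might hope that large coefficients occur only in decompositions with more terms than necessary. The next result shows otherwise, so the additional terms in~\cite{Dutt,SL} cannot be avoided.

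\begin{theorem}\label{thm:shortest}
For every sufficiently large $k$, there is a state $\ket{\psi}$ on $O(\log k)$ qubits with stabilizer rank exactly $k$ and $\xi(\psi)\le2$ such that every exact decomposition of $\ket{\psi}$ into $k$ stabilizer states has $\sum_i|c_i|\ge k^{(1/8-o(1))k}$.
\end{theorem}

Besides low rank, the other standard relaxation of stabilizer states in tomography is membership in a stabilizer code~\cite{GIKL}. We therefore ask the same question for $\psi=\psi_1+\dots+\psi_k$, where $\psi_i$ lies in a given stabilizer code $C_i$ with projector $\Pi_i$. Write $\gap(H)$ for the smallest nonzero eigenvalue of a positive semidefinite operator $H\neq0$. For the worst unit vector in $C_1+\dots+C_k$, the least possible value of $\sum_i\norm{\psi_i}^2$ is $1/\gap(\sum_i\Pi_i)$ (Fact~\ref{fact:gap}). Define
\[
\gamma(k):=\inf\ \gap(\Pi_1+\dots+\Pi_k),
\]
where the infimum is over all $n$ and all choices of $k$ stabilizer codes on $n$ qubits. Commuting projectors have gap at least $1$. For one-dimensional codes, the worst gap is $k^{-(1/2+o(1))k}$ by Theorem~\ref{thm:states}. For general codes, expanding each $\psi_i$ in a stabilizer basis gives a bound that deteriorates with the code dimensions, so the results above do not show that $\gamma(k)>0$. We prove that it is positive, and that it is triply exponentially small.

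\begin{theorem}\label{thm:codes}
We have $\gamma(k)=2^{-2^{2^{\Theta(k)}}}$. More precisely:
\begin{enumerate}[$(i)$]
\item For every $k\ge1$, $\gamma(k)\ge\frac13(k2^{m})^{-2^{m}}$, where $m=(k+1)4^{k-1}$.
\item For every $k\ge11$, some sum of $k$ stabilizer code projectors is positive definite and has an eigenvalue at most $2^{-2^{2^{j}}}$, where $j=\lfloor(k-11)/5\rfloor$.
\end{enumerate}
\end{theorem}

No locality is assumed here. A single projector may have arbitrarily many stabilizer generators, and the example in $(ii)$ acts on $2^{\Theta(k)}$ qubits.

\section{Proofs of main results}\label{sec:proofs}
\subsection{Preliminaries}

\paragraph{Notation.}
Logarithms are to base two, $\ii=\sqrt{-1}$, and $[k]=\{1,\dots,k\}$. The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm. For $x\in\F_2^m$, let $|x|$ be its Hamming weight, and let $\Had^x$ apply a Hadamard gate to each qubit in the support of $x$. The stabilizer rank $\chi(\psi)$ is the least number of terms in an exact stabilizer decomposition of $\psi$. As in~\cite{Dutt}, the extent $\xi$ is not squared, so it is a norm.

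\paragraph{Stabilizer states and codes.}
A stabilizer code is the joint $+1$ eigenspace of an abelian group of Hermitian Paulis not containing $-\id$. Its projector, which we call a \emph{stabilizer projector}, is the average of the elements of this group. Stabilizer states are the unit vectors of one-dimensional codes. We use two standard facts about them: their computational-basis supports are affine subspaces, and $(\ket{x}\pm\ket{y})/\sqrt2$ is a stabilizer state for any distinct strings $x,y$.

Forgetting signs turns the group of a code into an isotropic subspace of the symplectic space $\F_2^{2n}$, which we call its \emph{label space}. For subspaces $S,S'\subseteq\F_2^{2n}$, we write $S^\perp$ for the symplectic complement and $\rk(S,S')$ for the rank of the symplectic pairing on $S\times S'$.

\begin{fact}\label{fact:far}
If stabilizer projectors $\Pi,\Pi'$ have label spaces $S,S'$, then $\norm{\Pi\Pi'}\le2^{-\rk(S,S')/2}$.
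\end{fact}
\begin{proof}
The operator $\Pi\Pi'\Pi$ is the average of $\Pi P\Pi$ over the group of $\Pi'$. A term vanishes unless the label of $P$ lies in $S^\perp$, which holds for a fraction $2^{-\rk(S,S')}$ of the terms. Finally, $\norm{\Pi\Pi'}^2=\norm{\Pi\Pi'\Pi}$.
\end{proof}

\begin{fact}\label{fact:gap}
Let $C_1,\dots,C_k$ be nonzero subspaces with projectors $\Pi_i$, and let $g>0$. Then $\gap(\sum_i\Pi_i)\ge g$ if and only if every $\psi\in\sum_iC_i$ can be written as $\sum_i\psi_i$ with $\psi_i\in C_i$ and $\sum_i\norm{\psi_i}^2\le\norm{\psi}^2/g$.
\end{fact}
\begin{proof}
The addition map $J$ on the external direct sum $\bigoplus_iC_i$ satisfies $JJ^\dagger=\sum_i\Pi_i$. Both conditions say that all nonzero singular values of $J$ are at least $\sqrt g$.
\end{proof}

\paragraph{Barnes--Wall lattices.}
Let $\theta=1+\ii$. Let $\Lambda_n$ be the $\mathbb Z[\ii]$-span of the $n$-fold tensor products of $\ket0$ and $(\ket0+\ket1)/\theta$, with $\Lambda_0=\mathbb Z[\ii]$. Directly from the definition,
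\begin{equation}\label{eq:halves}
v=\ket0\otimes v_0+\ket1\otimes v_1\in\Lambda_n
\quad\Longrightarrow\quad
\theta v_0,\ \theta v_1,\ v_0-v_1\in\Lambda_{n-1}.
\end{equation}
A sublattice means a $\mathbb Z[\ii]$-submodule $L$. We write $\det L$ for the Gram determinant of any basis of $L$, with $\det\{0\}=1$. All coordinates lie in $\mathbb Q(\ii)$, so independence over $\mathbb Z[\ii]$ and over $\mathbb C$ agree. We need the following known result.

\begin{theorem}[{\cite{KlS}; see \cite[Corollary 28]{KS}}]\label{thm:BW}
Every $n$-qubit stabilizer state lies in $\Lambda_n$ after multiplication by a phase.
\end{theorem}

\subsection{Upper bound on the coefficients}
As in~\cite{KS}, we bound the coefficients through a Gram determinant. That work applies Minkowski's theorem, which uses only the minimum distance of the lattice. We use its recursive structure instead, in an induction modelled on the edge-isoperimetric inequality for the cube. Determinants of sublattices have also been studied in coding theory~\cite{Forney}.

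\begin{lemma}\label{lem:det}
Every rank-$k$ sublattice $L\subseteq\Lambda_n$ has $\det L\ge k^{-k/2}$.
\end{lemma}
Equality holds for $L=\Lambda_n$ and $k=2^n$, where the determinant is $(1/2)^{n2^{n-1}}$.
\begin{proof}
Put $g(k)=k^{-k/2}$ and $g(0)=1$. The binary entropy function satisfies $h_2(p)\ge2\min(p,1-p)$, so for $k\geq1$ and $0\le a\le k$,
\begin{equation}\label{eq:entropy}
g(a)g(k-a)=2^{kh_2(a/k)/2}g(k)\ge2^{\min(a,k-a)}g(k).
\end{equation}
We use induction on $n$. The cases $n=0$ and $k=0$ are immediate. For $b\in\{0,1\}$, let $\pi_b$ be the map $v\mapsto v_b$ on the complex span of $L$. Let $K_b=L\cap\ker\pi_b$ have rank $k_b$, and put
\[
D_b:=\det K_b\cdot\det(\pi_bL).
\]
By Eq.~\eqref{eq:halves}, $K_b$ is isometric to a sublattice of $\Lambda_{n-1}$, and $\theta\pi_bL$ is a sublattice of $\Lambda_{n-1}$ of rank $k-k_b$. The induction hypothesis and Eq.~\eqref{eq:entropy} give
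\begin{equation}\label{eq:Dlower}
D_b\ge2^{-(k-k_b)}g(k_b)g(k-k_b)\ge2^{\min(2k_b-k,\,0)}g(k).
\end{equation}
Next, extend a basis of $K_b$ to a basis of $L$ by lifting a basis of $\pi_bL$, and project the added vectors orthogonally away from $K_b$. This shows that $D_b/\det L$ is the product of the nonzero eigenvalues of $\pi_b^\dagger\pi_b$. Since $\pi_0^\dagger\pi_0+\pi_1^\dagger\pi_1=\id$ on the span of $L$, the eigenvalues of these two operators come in pairs $p,1-p$. Exactly $k-k_0-k_1$ pairs have $0<p<1$, and $p(1-p)\le1/4$. Hence
\begin{equation}\label{eq:Dupper}
D_b\le\det L,\qquad D_0D_1\le4^{-(k-k_0-k_1)}(\det L)^2.
\end{equation}
If some $k_b\ge k/2$, then $\det L\ge D_b\ge g(k)$. Otherwise Eq.~\eqref{eq:Dlower} gives $D_0D_1\ge4^{-(k-k_0-k_1)}g(k)^2$, and the second inequality of Eq.~\eqref{eq:Dupper} finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:states}]
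By Theorem~\ref{thm:BW} and Lemma~\ref{lem:det}, the Gram matrix of the $\ket{\phi_i}$ has determinant at least $k^{-k/2}$. We conclude as in~\cite{KS}. The trace is $k$, so the largest $k-1$ eigenvalues have product at most $e$ by the AM--GM inequality. The least eigenvalue is therefore at least $k^{-k/2}/e$. Thus $\sum_i|c_i|^2\le e\,k^{k/2}$, and Cauchy--Schwarz gives the claim.
\end{proof}

\subsection{Decompositions with large coefficients}
The lower bound in Theorem~\ref{thm:states} follows from the next lemma.

\begin{lemma}\label{lem:large}
For every sufficiently large $k$, there are linearly independent stabilizer states $\phi_1,\dots,\phi_k$ on $O(\log k)$ qubits and a stabilizer state $f=\sum_tc_t\phi_t$ with $\max_t|c_t|\ge k^{(1/4-o(1))k}$.
\end{lemma}

We build a triangular system in which a typical equation multiplies the previous unknown by about $k^{1/4}$. Triangularity comes from ordering subsets by size, an idea of H\aa stad~\cite{Has} and Alon and Vu~\cite{AV}. The additional difficulty is that every equation must be a single stabilizer state. We arrange this with an adaptive product basis, traversed along a de Bruijn sequence.

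\begin{proof}
Let $m$ be the largest integer with $(m+1)^{m+1}2^{m(m+1)}\le k$, and put $M=2^{m(m+1)}$ and $\Delta=(m+1)^m$. Then
\begin{equation}\label{eq:params}
\log k=m^2+O(m\log m),\qquad \Delta M\le k/(m+1).
\end{equation}
For an integer $c\ge0$ and $x=(x_0,\dots,x_m)\in(\F_2^m)^{m+1}$, define a stabilizer state and its \emph{level} by
\[
f_{c,x}:=\ket c\otimes\ket{x_0}\otimes\bigotimes_{i=1}^m\Had^{x_{i-1}}\ket{x_i},
\qquad
\lambda(c,x):=c+\sum_{i=1}^m(m+1)^{m-i}|x_i|.
\]
These states are orthonormal, as is seen at the first register in which two labels differ. The sum in $\lambda$ lies between $0$ and $\Delta-1$. Every level therefore contains at most $M$ states, and every level $\lambda\ge\Delta$ contains exactly one state for each $x$.

Let $(u_s)_{s\in\mathbb Z_M}$ be a de Bruijn sequence over $\F_2^m$, that is, a cyclic sequence containing every word of length $m+1$ exactly once. Define
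\begin{equation}\label{eq:debruijn}
x_0(s):=u_s,\qquad x_i(s):=x_{i-1}(s)+x_{i-1}(s-1)\quad(i\in[m]).
\end{equation}
The map $(u_s,\dots,u_{s-m})\mapsto x(s)$ is linear and unitriangular, so $x(0),\dots,x(M-1)$ lists every $x$ once. Order the states $f_{c,x}$ by level, and within each level according to this list. Keep the first $k$ states, and call them $f_1,\dots,f_k$. Every level is nonempty, so these states have $c<k$ and fit on $O(\log k)$ qubits. From index $t_0:=\Delta M+1$ onwards, their labels $x$ run through the list cyclically.

\begin{claim}\label{claim:step}
Let $t_0<t\le k$, write $f_t=f_{c,x}$, and put $h_t=\sum_{i=1}^m|x_i|$. There is a vector
\[
g_t=2^{-h_t/2}f_t+r_t,\qquad r_t\in\spn(f_1,\dots,f_{t-1}),
\]
such that both vectors $(f_{t-1}\pm g_t)/\sqrt2$ are stabilizer states.
\end{claim}
\begin{proof}
Write $f_{t-1}=f_{c',x'}$. By Eq.~\eqref{eq:debruijn}, $x_{i-1}+x'_{i-1}=x_i$ for $i\in[m]$. Set
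\[
g_t:=\ket c\otimes\ket{x_0}\otimes\bigotimes_{i=1}^m\Had^{x'_{i-1}}\ket{0^m}.
\]
This is a combination of the $f_{c,y}$ with $y_0=x_0$, with coefficients $\prod_{i=1}^m\bra{y_i}\Had^{y_{i-1}+x'_{i-1}}\ket{0^m}$. For $y=x$ the coefficient is $2^{-h_t/2}$. For $y\ne x$, let $i\ge1$ be the first index with $y_i\neq x_i$. The $i$th factor is $\bra{y_i}\Had^{x_i}\ket{0^m}$, which vanishes unless the support of $y_i$ is a proper subset of that of $x_i$. In that case
\[
\lambda(c,x)-\lambda(c,y)\ge(m+1)^{m-i}-m\sum_{l=i+1}^m(m+1)^{m-l}=1,
\]
so $f_{c,y}$ precedes $f_t$. Finally, $f_{t-1}$ and $g_t$ are images of two computational basis states under the same product of Hadamard gates. They are distinct, since only $g_t$ overlaps $f_t$. Their normalized sum and difference are thus stabilizer states.
\end{proof}

Put $\phi_t=f_t$ for $t\le t_0$ and $\phi_t=(f_{t-1}\pm g_t)/\sqrt2$ for $t>t_0$. For any choice of signs, these states form a triangular basis of $\spn(f_1,\dots,f_k)$. Let $w$ be the linear functional giving the coefficient of $\phi_{t_0}$. For $t>t_0$, the equation $w(\phi_t)=0$ reads
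\[
2^{-h_t/2}\,w(f_t)=\mp w(f_{t-1})-w(r_t).
\]
The values $w(f_{t-1})$ and $w(r_t)$ depend only on the earlier signs. We may therefore choose the signs in order so that $|w(f_t)|\ge2^{h_t/2}|w(f_{t-1})|$. The indices $t_0<t\le k$ contain at least $k/M-\Delta-2$ disjoint periods of length $M$, and $h_t$ has average $m^2/2$ over each period. Since $w(f_{t_0})=1$, Eq.~\eqref{eq:params} gives
\[
\log|w(f_k)|\ge\bigl(k-(\Delta+2)M\bigr)\frac{m^2}4=\Bigl(\frac14-o(1)\Bigr)k\log k.
\]
Taking $f=f_k$ proves the lemma.
\end{proof}

The span in Lemma~\ref{lem:large} also has an orthonormal stabilizer basis. To prove Theorem~\ref{thm:shortest}, we join two copies of the construction into a span that has no well-conditioned stabilizer basis at all.

\begin{proof}[Proof of Theorem~\ref{thm:shortest}]
Apply Lemma~\ref{lem:large} with $K=\lfloor k/2\rfloor$ states, and relabel them so that the coefficient $c_1$ of $\phi_1$ in $f$ has $|c_1|\ge k^{(1/8-o(1))k}$. Let $B=\spn(\phi_2,\dots,\phi_K)$. If $k$ is even, put $B'=B$. If $k$ is odd, obtain $B'$ from $B$ by adjoining a stabilizer state orthogonal to all the $\phi_t$, using one extra qubit. In both cases $\phi_1\notin B'$. With two further qubits, let $V$ consist of the vectors
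\begin{equation}\label{eq:V}
v=(x+\alpha\phi_1)\otimes\ket{00}+(y+\alpha\phi_1)\otimes\ket{01}+(y+\beta\phi_1)\otimes\ket{10},
\end{equation}
where $x\in B'$, $y\in B$ and $\alpha,\beta\in\mathbb C$. These parameters are determined by $v$, so $\dim V=k$ and $\alpha=\alpha(v)$ is a linear functional. Varying one parameter at a time shows that $V$ has a basis of stabilizer states.

We claim that every stabilizer state $v\in V$ has $|\alpha(v)|\le1$. The projection of its support to the last two bits is an affine subspace, so it cannot have exactly three points. One of the three terms in Eq.~\eqref{eq:V} therefore vanishes. If it is the first or the second, then $\alpha=0$. If it is the third, then $y=0$, and the second term has norm $|\alpha|\le1$.

The unit vector $\psi_0=f\otimes(\ket{00}+\ket{01}+\ket{10})/\sqrt3$ lies in $V$. It has $\xi(\psi_0)\le\sqrt3$ and $|\alpha(\psi_0)|=|c_1|/\sqrt3$. On these qubits, only finitely many subspaces are spanned by at most $k$ stabilizer states, and each of them other than $V$ meets $V$ in a proper subspace of $V$. Choose a unit vector $\psi\in V$ outside these proper subspaces, close enough to $\psi_0$ that $\xi(\psi)\le2$ and $|\alpha(\psi)|\ge|c_1|/2$.

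The states in any decomposition $\psi=\sum_id_is_i$ with at most $k$ stabilizer terms must then span $V$. Hence $\chi(\psi)=k$, and $|c_1|/2\le\sum_i|d_i||\alpha(s_i)|\le\sum_i|d_i|$.
\end{proof}

\subsection{A uniform gap for stabilizer codes}
We now prove Theorem~\ref{thm:codes}$(i)$. Fix codes $C_1,\dots,C_k$ with projectors $\Pi_i$ and label spaces $S_i$. For nonempty $T\subseteq[k]$, put $G_T=\sum_{i\in T}S_i$. When the groups indexed by $T$ nearly commute, integrality gives a gap.

\begin{lemma}\label{lem:small}
If the symplectic form on $G_T$ has rank at most $2m$, then $\gap(\sum_{i\in T}\Pi_i)\ge(k2^m)^{-2^m}$.
\end{lemma}
\begin{proof}
The bound decreases with $m$, so we may assume that the rank is exactly $2m$. After a Clifford conjugation, every Pauli with label in $G_T$ acts as $\id$ or $Z$ on each qubit after the first $m$. The sum is block diagonal in the computational basis of those qubits. In each block, $\Pi_i$ is zero or a stabilizer projector on $m$ qubits, and so has entries in $2^{-m}\mathbb Z[\ii]$.

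Multiply a nonzero block by $2^m$. The result is a positive semidefinite matrix over $\mathbb Z[\ii]$ of order $2^m$ and norm at most $k2^m$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, and is thus a positive integer. Each nonzero eigenvalue is therefore at least $(k2^m)^{-(2^m-1)}$. Dividing by $2^m$ proves the lemma.
\end{proof}

We reduce the general case to this one by splitting $\sum_iC_i$ into nearly orthogonal pieces. Sinha and Lovitz~\cite[Lemma 3.3]{SL} use a related dichotomy for states, in which two clusters either merge into a code of small dimension or are nearly orthogonal. Here dimension gives no control, and one large code can contain several codes that are far from commuting with each other. We therefore allow clusters to overlap, and measure a cluster by its failure to commute.

For $i\in T$, define
\[
S_{i,T}:=S_i\cap G_T^\perp,\quad
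d_i(T):=\dim(S_i/S_{i,T}),\quad
s(T):=\sum_{i\in T}d_i(T),\quad
\Gamma_T:=\sum_{i\in T}S_{i,T}.
\]
Then
\begin{equation}\label{eq:core}
\Gamma_T\subseteq G_T\cap G_T^\perp,\qquad \rk(G_T,G_T)\le\dim(G_T/\Gamma_T)\le s(T).
\end{equation}
Let $Q_{i,T}$ be the average of those signed stabilizers of $C_i$ whose labels lie in $S_{i,T}$. For fixed $T$ these projectors commute. Their product
\[
E_T:=\prod_{i\in T}Q_{i,T}
\]
is zero or a stabilizer projector with label space $\Gamma_T$, and $E_{\{i\}}=\Pi_i$. By Eq.~\eqref{eq:core}, $E_T$ commutes with $\Pi_i$ for $i\in T$, and with $E_{T'}$ for nonempty $T'\subseteq T$. If $i\in T\subseteq U$, then $S_{i,U}\subseteq S_{i,T}$, so $Q_{i,U}E_T=E_TQ_{i,U}=E_T$. Absorbing each factor of $E_{T\cup T'}$ to the left or to the right gives
\begin{equation}\label{eq:absorb}
E_T\,E_{T\cup T'}\,E_{T'}=E_TE_{T'}.
\end{equation}

Put $R=2k+2$, and call a nonempty set $T$ \emph{tame} if $s(T)+R\le4^{|T|-1}R$. Singletons are tame.

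\begin{claim}\label{claim:merge}
If $T$ and $T'$ are tame, then $T\cup T'$ is tame or $\norm{E_TE_{T'}}\le2^{-k-1}$.
\end{claim}
\begin{proof}
By Fact~\ref{fact:far}, it suffices to show that $U=T\cup T'$ is tame when $\rk(\Gamma_T,\Gamma_{T'})\le R$. We may assume that $a=|T\setminus T'|$ and $b=|T'\setminus T|$ are both positive.

For $i\in T\cap T'$ we have $S_{i,U}=S_{i,T}\cap S_{i,T'}$, so $d_i(U)\le d_i(T)+d_i(T')$. For $i\in T\setminus T'$, start from $S_{i,T}\subseteq\Gamma_T$. Commuting with $\Gamma_{T'}$ imposes at most $R$ independent conditions on this space. By Eq.~\eqref{eq:core}, commuting with all of $G_{T'}$ imposes at most $s(T')$ more. Thus $d_i(U)\le d_i(T)+R+s(T')$, and the symmetric bound holds for $i\in T'\setminus T$. Summing over $i$, we get
\begin{align*}
s(U)+R&\le(1+a)\bigl(s(T')+R\bigr)+(1+b)\bigl(s(T)+R\bigr)\\
&\le\Bigl(\frac{1+a}{4^a}+\frac{1+b}{4^b}\Bigr)4^{|U|-1}R\le4^{|U|-1}R,
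\end{align*}
where the second inequality uses $|T'|=|U|-a$ and $|T|=|U|-b$.
\end{proof}

For tame $T$, define the subspace
\[
B_T:=\{v:\ E_Tv=v,\ \text{and }E_Uv=0\text{ for every tame }U\supsetneq T\}.
\]

\begin{claim}\label{claim:split}
With all sums taken over tame sets, the following hold.
\begin{enumerate}[$(i)$]
\item For any $v_T\in B_T$, we have $\frac12\sum_T\norm{v_T}^2\le\norm{\sum_Tv_T}^2\le\frac32\sum_T\norm{v_T}^2$.
\item If $i\in T$, then $\Pi_iB_T\subseteq B_T$. Moreover, $C_i=\sum_{T\ni i}\Pi_iB_T$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $T\ne T'$ be tame, and put $U=T\cup T'$. By Eq.~\eqref{eq:absorb},
\[
\la v_T|v_{T'}\ra=\la v_T|E_TE_{T'}|v_{T'}\ra=\la v_T|E_U|v_{T'}\ra.
\]
If $U$ is tame, this is zero, since $U$ strictly contains one of $T,T'$. Otherwise its modulus is at most $2^{-k-1}\norm{v_T}\norm{v_{T'}}$ by Claim~\ref{claim:merge}. There are fewer than $2^k$ tame sets, so the cross terms total at most $\frac12\sum_T\norm{v_T}^2$ in modulus. This proves $(i)$.

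For $i\in T$, the projector $\Pi_i$ commutes with every $E_U$ with $U\supseteq T$, and hence preserves $B_T$. We next show by downward induction on $|T|$ that $\im E_T\subseteq\sum_{U\supseteq T}B_U$. Let $Y=\sum_{U\supsetneq T}\im E_U$. The Hermitian operator $E_T$ preserves $Y$, so it commutes with the orthogonal projector onto $Y$. For $v\in\im E_T$, the component of $v$ orthogonal to $Y$ therefore lies in $B_T$. The component in $Y$ is covered by the induction hypothesis. Taking $T=\{i\}$ and applying $\Pi_i$ proves $(ii)$.
\end{proof}

The splitting in Claim~\ref{claim:split}$(ii)$ is exact. For this reason the overlaps between the pieces, which may be far larger than the gap we are proving, cost only a constant factor.

\begin{proof}[Proof of Theorem~\ref{thm:codes}$(i)$]
Let $m=(k+1)4^{k-1}$ and $g=(k2^m)^{-2^m}$. Every tame $T$ has $s(T)\le2m$, so $\gap(\sum_{i\in T}\Pi_i)\ge g$ by Eq.~\eqref{eq:core} and Lemma~\ref{lem:small}.

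Let $\psi\in\sum_iC_i$. By Claim~\ref{claim:split}$(ii)$, we can write $\psi=\sum_Tv_T$ with $v_T\in B_T\cap\sum_{i\in T}C_i$. By Fact~\ref{fact:gap}, $v_T=\sum_{i\in T}v_{T,i}$ with $v_{T,i}\in C_i$ and $\sum_i\norm{v_{T,i}}^2\le\norm{v_T}^2/g$. The orthogonal projector onto $B_T$ commutes with $\Pi_i$ for $i\in T$, so after applying it we may assume that $v_{T,i}\in B_T$. Put $\psi_i=\sum_{T\ni i}v_{T,i}\in C_i$. Then $\psi=\sum_i\psi_i$, and Claim~\ref{claim:split}$(i)$ gives
\[
\sum_i\norm{\psi_i}^2\le\frac32\sum_{T}\sum_{i\in T}\norm{v_{T,i}}^2\le\frac3{2g}\sum_T\norm{v_T}^2\le\frac3g\norm{\psi}^2.
\]
By Fact~\ref{fact:gap}, the gap is at least $g/3$.
\end{proof}

\subsection{Codes with a triply exponentially small gap}
We view a projector $\Pi$ as the constraint $\Pi v=0$. Such a constraint keeps $v$ \emph{orthogonal to} a code. Forcing $v$ \emph{into} a code with $r$ generators would ordinarily take $r$ constraints. It takes only one if an auxiliary register is known to hold the unnormalized state
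\[
\eta_r:=\ket0\otimes\sum_{x\in\F_2^r}\ket x+\ket1\otimes\ket{0^r}.
\]
We call the first qubit of $\eta_r$ its flag, and the others its data qubits.

\begin{claim}\label{claim:negate}
Let $Q$ be a stabilizer projector on some qubits of a register, and let $P_1,\dots,P_r$ be commuting Hermitian Paulis on its other qubits. There is a stabilizer projector $\Pi$ such that, for every vector $v$ on this register,
\[
\Pi(\eta_r\otimes v)=0\quad\Longleftrightarrow\quad P_lQv=Qv\ \text{ for all }l\in[r].
\]
\end{claim}
\begin{proof}
As generators take $-X$ on the flag of $\eta_r$, the generators of $Q$, and the operators $Z_l\otimes P_l$, where $Z_l$ acts on data qubit $l$ of $\eta_r$. These commute and are independent. Projecting the flag of $\eta_r$ onto $\ket-$ cancels the term $x=0$, so
\[
\Pi(\eta_r\otimes v)=\frac1{\sqrt2}\ket-\otimes\sum_{x\ne0}\ket x\otimes\prod_{l=1}^r\frac{\id+(-1)^{x_l}P_l}2\,Qv.
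\]
This vanishes exactly when $Qv$ has no component with a nonzero syndrome.
\end{proof}

The state $\eta_r$ can in turn be used to enforce $\eta_{2r}$ at constant cost.

\begin{lemma}\label{lem:double}
For every $j\ge0$, there are $5j+3$ stabilizer projectors whose common kernel is spanned by $\eta_1\otimes\eta_2\otimes\eta_4\otimes\dots\otimes\eta_{2^j}$.
\end{lemma}
\begin{proof}
For $j=0$, use the projectors onto $\ket0\ket-$, $\ket1\ket1$ and $\ket-\ket0$. Suppose the statement holds for $j$, and put $r=2^j$. Add a flag and $2r$ data qubits, on which the existing projectors act as the identity. Their common kernel consists of the vectors $\eta_1\otimes\dots\otimes\eta_r\otimes v$, with $v=\ket0\otimes v_0+\ket1\otimes v_1$ arbitrary.

Apply Claim~\ref{claim:negate} twice with $Q=\proj0$ on the new flag, using the single-qubit $X$ operators on each half of the new data. This forces $v_0=a\sum_x\ket x$. Two applications with $Q=\proj1$ and the $Z$ operators force $v_1=b\ket{0^{2r}}$. A fifth projector, onto $\ket-\ket{0^{2r}}$, forces $a=b$. The remaining vectors $v$ are exactly the multiples of $\eta_{2r}$.
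\end{proof}

Lemma~\ref{lem:double} supplies the first exponential. The other two come from a clock with exponentially many positions, along which the amplitude doubles at each step. Biased clocks are a familiar tool in Hamiltonian complexity~\cite{CLN}. Claim~\ref{claim:negate} lets us implement one with eight projectors.

\begin{proof}[Proof of Theorem~\ref{thm:codes}$(ii)$]
Start with the projectors of Lemma~\ref{lem:double}, and put $m=2^j$ and $N=2^m-1$. Identify $\F_2^m$ linearly with the field $\F_{2^m}$, and let $\omega$ generate its multiplicative group. Add a register of $2m+2$ qubits, whose vectors we write as
\[
v=\sum_{a,b\in\{0,1\}}\ \sum_{x,y\in\F_{2^m}}v_{ab}(x,y)\ket{a,b,x,y}.
\]
We use $\eta_m$ and Claim~\ref{claim:negate}, with $Q$ fixing $a$ or $(a,b)$ and with single-qubit operators $X$ or $\pm Z$, to impose the following conditions.
\begin{enumerate}[(1)]
\item The functions $v_{00}$ and $v_{01}$ do not depend on $y$ (one projector).
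\item The function $v_{10}$ does not depend on $x$ (one projector).
\item The function $v_{11}$ vanishes outside the point $(\omega^{-1},1)$ (two projectors).
\end{enumerate}
For $\mu\in\F_{2^m}$, the operator $L_\mu=\sum_x\proj{x,\mu x}$ is a stabilizer projector, because multiplication by $\mu$ is $\F_2$-linear. We impose three more conditions directly.
\begin{enumerate}[(1)]
\setcounter{enumi}{3}
\item $v_{00}=v_{01}$, using $\proj0\otimes\proj-\otimes\id$.
\item $v_{00}=v_{10}$ at all points $(x,x)$, using $\proj-\otimes\proj0\otimes L_1$.
\item $v_{00}+v_{01}=v_{10}+v_{11}$ at all points $(x,\omega x)$, using $\proj-\otimes\proj+\otimes L_\omega$.
\end{enumerate}
Conditions (1)--(5) say that, for some function $F$ and scalar $z$,
\[
v_{00}(x,y)=v_{01}(x,y)=F(x),\qquad v_{10}(x,y)=F(y),\qquad v_{11}=z\,\mathbf 1_{\{(\omega^{-1},1)\}}.
\]
Condition (6) becomes $2F(x)=F(\omega x)+z\,\mathbf 1[x=\omega^{-1}]$. Its solutions are exactly
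\[
F(0)=0,\qquad F(\omega^l)=2^lF(1)\quad(0\le l<N),\qquad z=(2^N-1)F(1).
\]
The $5j+10$ projectors chosen so far thus have a one-dimensional common kernel. It is spanned by $\Psi=\eta_1\otimes\dots\otimes\eta_m\otimes v$, where $v$ is the solution with $F(1)=1$. The entries of $v_{00}$ and $v_{01}$ with $x=\omega^{N-1}$ give $\norm v^2\ge2\cdot2^m\cdot4^{N-1}\ge4^N$.

Finally, add the projector onto the basis state $\ket{0,0,1,0}$ of the last register, on which $v$ has amplitude $F(1)=1$. The common kernel is now zero, so the sum $H$ of all $5j+11$ projectors is positive definite. Only the last projector contributes to the energy of $\Psi$, and so
\[
\frac{\la\Psi|H|\Psi\ra}{\la\Psi|\Psi\ra}=\frac1{\norm v^2}\le4^{-N}\le2^{-2^m}.
\]
To reach exactly $k$ projectors, repeat one that annihilates $\Psi$.
\end{proof}

\section{Discussion}\label{sec:discussion}
Our examples show that the conditioning of a given family of stabilizer states can be far worse than the extent of the vectors it spans. In particular, an argument that keeps a shortest exact decomposition cannot prove an extent bound better than $k^{\Omega(k)}$. The examples do not give states of large extent, and they leave open whether $\xi(\psi)\le\poly(\chi(\psi))$, as asked in~\cite{Dutt}.

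Poor conditioning is also no obstacle to learning a superposition of codewords. The elimination argument of~\cite{Dutt}, in the averaged form of~\cite[Lemma 3.4]{SL}, applies to codes with almost no change. We record this for comparison.

\begin{proposition}\label{prop:extent}
If $C_1,\dots,C_k$ are stabilizer codes of dimension at most $D$, then every $\psi\in\sum_iC_i$ satisfies $\xi(\psi)\le\sqrt{D(2^k-1)}\,\norm\psi$.
\end{proposition}
\begin{proof}
Write $A_k=\sqrt{D(2^k-1)}$ and use induction from $k=0$. For $P$ uniform in the stabilizer group of $C_1$, put $\psi_P=\frac12(\id-P)\psi$. Then $\psi=\Pi_1\psi+2\,\mathbb E\psi_P$ and $\mathbb E\norm{\psi_P}^2=\frac12\norm{(\id-\Pi_1)\psi}^2$. The operator $\frac12(\id-P)$ annihilates $C_1$. By the Pauli measurement rule, it maps every other $C_i$ to zero or to a stabilizer code of dimension at most $D$. Since $C_1$ has an orthonormal basis of stabilizer states,
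\[
\xi(\psi)\le\sqrt D\,\norm{\Pi_1\psi}+\sqrt2A_{k-1}\norm{(\id-\Pi_1)\psi}\le\sqrt{D+2A_{k-1}^2}\,\norm\psi=A_k\norm\psi.\qedhere
\]
\end{proof}

A state of extent at most $\xi$ can be learned to infidelity $\varepsilon$, with high probability, in time $\poly(n,\xi,1/\varepsilon)$~\cite{AD,ADGG}. The states in Proposition~\ref{prop:extent} can thus be learned in time $\poly(n,2^k,D,1/\varepsilon)$. By contrast, the example in Theorem~\ref{thm:codes}$(ii)$ uses $4m+j+2$ qubits, so its codes have dimension at most $D=2^{4m+j+2}$. Splitting a unit vector among these $k=O(\log\log D)$ given codes can require components of norm $2^{D^{\Omega(1)}}$.

Several questions remain. For shortest decompositions, Theorems~\ref{thm:states} and~\ref{thm:shortest} place the constant in the exponent between $1/8$ and $1/4$, and we do not know its value. The state in Theorem~\ref{thm:shortest} is a small perturbation of a state of rank two, so that theorem concerns exact decompositions only. It also does not say how many additional terms are needed: does every state of rank $k$ have an exact decomposition with $\poly(k)$ terms and coefficient norm $2^{O(k)}$? Finally, Theorem~\ref{thm:codes} places $\frac1k\log\log\log(1/\gamma(k))$ asymptotically between $1/5$ and $2$, and it would be interesting to close this gap.

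\end{document}
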